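# Sharp Hard-Decision Generalization Bounds for Transformer Channel Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen, Jiang and Xia stated a generalization bound of order $\sqrt{N\log(mdBL)/m}$ for the bit-error-rate (BER) of a single-layer Error Correction Code Transformer (ECCT). Here $L$ is the sequence length, $d$ the embedding dimension, $ud$ the hidden width, $N=L+ud^2$, $m$ the sample size, and $B$ a product of weight and input norms. Their argument controls real-valued outputs, and we show that the bound can fail for hard decisions. For the ReLU activation we prove hard-decision bounds that hold for all real weights. With $O(\log N)$-bit inputs the gap is $O(\sqrt{(L+ud^2\log N)/m})$, with or without masking, and this is optimal up to a constant over a wide range of parameters. We then treat the unquantized Gaussian channel. There we obtain bounds that are nearly tight for sparse masks, for both frozen and trained embeddings, and a rate of nearly $1/m$ at low training BER.

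## I. Introduction

Neural channel decoders come in two main kinds. Model-based decoders attach trainable weights to belief propagation [2], and their generalization was studied by Adiga et al. [3]. Model-free decoders pass the channel reliabilities and the syndrome to a general network that estimates the error pattern [4]. The ECCT [5] is a prominent decoder of the second kind.

The closest work to ours is that of Zhang et al. [1], who gave the first generalization analysis of the ECCT. Their main theorem states that, for bounded inputs, bounded weights and a Lipschitz activation, the BER gap of a single-layer ECCT is
$$
O\left(\sqrt{\frac{(L+ud^2)\log(mdBL)+\log(1/\delta)}{m}}\right) \tag{1}
$$
with probability $1-\delta$. Like other norm-based analyses of Transformers [6]–[8], theirs covers the real-valued outputs of the network. The BER, however, depends on the signs of these outputs, which an arbitrarily small perturbation can change.

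Less is known about signs. Yang, Srebro and Li [9] determined the VC dimension of Transformers with hard attention. For softmax attention on real inputs, Dooley et al. [10] used the method of Karpinski and Macintyre [11] to obtain VC dimension $O(L^4)$ when the number of parameters is fixed. Cao, Gao and Yin [12] obtained a bound nearly linear in the length for one block over a finite vocabulary, with polynomial dependence on the vocabulary size. None of these results yields (1) on a continuous channel. We therefore ask: *how many training frames does an ECCT need before its training BER predicts its true BER, and does the answer depend on the size of the weights?*

We study this question in the model of [1]. Our contributions are as follows. (1) We show that some restriction on the activation beyond Lipschitz continuity is necessary. (2) For ReLU and quantized inputs, we remove all norm assumptions, the factor $\log m$, and the logarithm multiplying $L$. (3) We prove norm-free bounds for continuous channels, including additive white Gaussian noise (AWGN), that improve as the training BER falls. The main step shows that rounding the channel output changes few training decisions, simultaneously for all weights. (4) We prove lower bounds for every parity-check matrix that has no zero column and has design rate bounded away from zero. We also give a margin bound for any depth under the assumptions of [1].

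## II. Preliminaries

### A. Problem Statement

Fix a parity-check matrix $\mathbf H\in\{0,1\}^{r\times n}$. A codeword is sent as $\mathbf x^s\in\{\pm1\}^n$, and $\mathbf y\in\mathbb R^n$ is received. With $\operatorname{sgn}(0)=1$, the multiplicative noise has signs $\mathbf z[j]=\mathbf x^s[j]\operatorname{sgn}\mathbf y[j]$. A decoder $f$ outputs $\hat{\mathbf z}\in\mathbb R^n$ and estimates $\mathbf x^s[j]$ by $\operatorname{sgn}\mathbf y[j]\cdot\operatorname{sgn}\hat{\mathbf z}[j]$. Its BER on one frame is therefore
$$
\frac1n\sum_{j=1}^n\mathbb I\big(\operatorname{sgn}\hat{\mathbf z}[j]\ne\mathbf z[j]\big).
$$
Let $\mathcal R(f)$ be the expectation of this loss, and let $\hat{\mathcal R}(f)$ be its average over $m$ i.i.d. frames. Since $f$ is chosen from the data, we study
$$
\operatorname{Gap}_m=\sup_f\big(\mathcal R(f)-\hat{\mathcal R}(f)\big).
$$
The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Throughout, $\delta\in(0,1)$.

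### B. Growth Function and Generalization Bound

**Definition 1 (Growth Function).** For a class of events or binary functions, $\Pi(M)$ is the largest number of patterns it induces on $M$ points. Its VC dimension is the largest $M$ with $\Pi(M)=2^M$.

**Lemma 1 (See [14]).** Let $\widehat{\Pr}$ be the empirical measure of $m$ i.i.d. points, and let $A$ range over a class of events.

(a) If the VC dimension is at most $V$, where $V\ge1$, then $\mathbb E\sup_A|\Pr(A)-\widehat{\Pr}(A)|\le C\sqrt{V/m}$.

(b) With probability at least $1-\delta$, every $A$ satisfies $\Pr(A)-\widehat{\Pr}(A)\le2\sqrt{\Pr(A)\log(4\Pi(2m)/\delta)/m}$.

A *sign pattern* of functions $F_1,\dots,F_M$ on $\mathbb R^p$ is a value taken by $(\operatorname{sgn}F_1,\dots,\operatorname{sgn}F_M)$.

**Lemma 2 (See [15] for (a), and [11], [16] for (b)).** Let $p,q,D\ge1$.

(a) For $M\ge p$ polynomials of degree at most $D$ on $\mathbb R^p$, the set where none vanishes has at most $2(4eDM/p)^p$ connected components.

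(b) Suppose each $F_i$ is a polynomial of degree at most $D$ in the coordinates and in at most $q$ exponentials of linear forms, where the forms may depend on $i$. Then there are at most $(M+1)^p\exp(C(pqD)^2)$ sign patterns.

Part (b) is the Karpinski–Macintyre count combined with Khovanskii's bound on the components of a regular level set of at most $p$ of the functions. Such a system involves at most $pq$ exponentials.

## III. Main Results

### A. The Pipeline of ECCT

Put $L=n+r$. The vector $\tilde{\mathbf y}\in\mathbb R^L$ consists of the magnitudes $|\mathbf y|$ followed by the syndrome of the hard decisions, which lies in $\{0,1\}^r$. Let $\mathbf e_l\in\mathbb R^d$ be row $l$ of the embedding $\mathbf W_{emb}$. The input matrix $\mathbf X$ has rows $\mathbf X_l=\tilde{\mathbf y}[l]\,\mathbf e_l$, written as column vectors.

A *mask* is a family of sets $\Omega_l\subseteq[L]$ such that $l\in\Omega_l$, and $k\in\Omega_l$ if and only if $l\in\Omega_k$. We put $P=\max_l|\Omega_l|$. Unmasked attention has $\Omega_l=[L]$. The parity-check mask joins each check to its bits, and joins two bits if they share a check.

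**Definition 2 (Single-Layer ECCT [1]).** Let
$$
Z_l=\sum_{k\in\Omega_l}e^{\mathbf X_l^\top\mathbf W_{QK}\mathbf X_k},\qquad
\boldsymbol\nu_l=\sum_{k\in\Omega_l}e^{\mathbf X_l^\top\mathbf W_{QK}\mathbf X_k}\,\mathbf X_k,\qquad
\mathbf h_l=\boldsymbol\nu_l/Z_l .
$$
Write $\mathbf U=\mathbf W_V\mathbf W_{F1}\in\mathbb R^{d\times ud}$ with $u\ge1$, $\mathbf a=\mathbf W_{F2}\mathbf W_{o1}\in\mathbb R^{ud}$, and $\mathbf w=\mathbf W_{o2}[:,j]\in\mathbb R^L$. The $j$-th output is
$$
\hat{\mathbf z}[j]=\sum_{l=1}^L w_l\,\mathbf a^\top\sigma(\mathbf U^\top\mathbf h_l). \tag{2}
$$

The embedding is *frozen* if it is fixed before the sample is drawn. This is the case treated by the covering argument of [1], which does not vary $\mathbf W_{emb}$. It is *trainable* if it ranges over all real matrices. We put
$$
N=L+ud^2\ \text{ (frozen)},\qquad N=L(d+P)+ud^2\ \text{ (trainable)}.
$$
Let $\mathcal G$ be the class of decision rules $\tilde{\mathbf y}\mapsto\operatorname{sgn}\hat{\mathbf z}[j]$. It is the same for every $j$. The next lemma is the hard-decision form of the bit-wise reduction in [1], [3].

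**Lemma 3.** If $\mathcal G$ has VC dimension at most $V\ge1$ on the possible inputs, then $\mathbb E\operatorname{Gap}_m\le C\sqrt{V/m}$. With probability at least $1-\delta$,
$$
\operatorname{Gap}_m\le C\sqrt{V/m}+\sqrt{\log(1/\delta)/(2m)}.
$$

*Proof.* For each $j$, the events $\{g(\tilde{\mathbf y})\ne\mathbf z[j]\}$ with $g\in\mathcal G$ have VC dimension at most $V$. Apply Lemma 1(a) and average over $j$. Replacing one frame changes $\operatorname{Gap}_m$ by at most $1/m$, so McDiarmid's inequality gives the second claim. ∎

Norm bounds cannot replace the hypothesis of Lemma 3. The following example adapts the classical use of oscillating activations to produce infinite VC dimension [17].

**Proposition 1.** There are a $1$-Lipschitz activation, a frozen embedding and a memoryless channel with $\|\mathbf X_l\|_2\le3$ for which $\mathbb E\operatorname{Gap}_m\ge1/4$ for every $m$, code and mask. This holds with all the weight bounds in [1, Assumption 1] equal to $1$.

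*Proof.* Take $\sigma(t)=t^2\sin(1/t)/3$ with $\sigma(0)=0$, and additive noise uniform on $[-2,2]$. Let $\mathbf e_1$ be a coordinate vector, let the other embeddings be zero, and let $\mathbf W_{QK}=0$. For $\lambda\ge L$ take $\mathbf W_V=(|\Omega_1|/\lambda)\mathbf I$. Give $\mathbf W_{F1}$, $\mathbf W_{F2}$, $\mathbf W_{o1}$ and each column of $\mathbf W_{o2}$ a single unit entry, so that every output equals $\sigma(|\mathbf y[1]|/\lambda)$. Its sign is that of $\sin(\lambda/|\mathbf y[1]|)$.

The $m$ training values of $1/|\mathbf y[1]|$ are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, arbitrarily large values of $\lambda$ make all $m$ sines positive. For these, $\hat{\mathcal R}$ is the uncoded training BER, whose mean is $1/4$. As $\lambda\to\infty$, the Riemann–Lebesgue lemma for the mean-zero periodic function $\operatorname{sgn}\sin$ gives $\mathcal R\to1/2$. ∎

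Thus (1), read as a bound that is uniform over decoders, fails for some Lipschitz activations.

### B. Generalization Bounds via Sign Patterns

In this subsection $\sigma(t)=\max(t,0)$, the mask is arbitrary, and **the weights range over all real values**. A set of numbers has *$b$ bits* if it lies in $\{i\Delta:i\in\mathbb Z,\ |i|\le2^b\}$ for some $\Delta>0$.

**Theorem 1 (Quantized Inputs).** Let the embedding be frozen, and let the entries of $\mathbf X$ lie in a fixed set with $b$ bits. Then $\mathcal G$ has VC dimension at most $C(L+ud^2\log N+d^2b)$ on these inputs. For every distribution on them, with probability at least $1-\delta$,
$$
\operatorname{Gap}_m\le C\sqrt{\frac{L+ud^2\log N+d^2b}{m}}+\sqrt{\frac{\log(1/\delta)}{2m}} .
$$

*Proof-Sketch of Theorem 1.* On a grid, each attention exponential is a Laurent monomial in $d^2$ new variables. Bartlett and Williamson [13] used this substitution for sigmoid networks. The resulting polynomials have high degree only in those variables, so a two-block version of Warren's bound puts no logarithm on the $L$ readout weights. Appendix A gives the full proof.

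**Assumption 1.** There is $\beta\ge1$ such that, for each $k$, $\mathbb E|\mathbf y[k]|\le\beta$, and $\mathbf y[k]$ has a conditional density at most $\beta$ given the other entries of $\mathbf y$.

The AWGN channel with variance $\rho^2$ satisfies this with $\beta=\max\{1+\rho,1/\rho\}$ for any codeword distribution, since the conditional density is a mixture of two Gaussians.

**Theorem 2 (Continuous Channels).** Under Assumption 1, put
$$
V=\begin{cases}L+ud^2\log N+d^2\big(b+P+\log(\beta m)\big)&\text{for a frozen embedding with $b$ bits,}\\[2pt] N\log N+LP\big(P+\log(\beta m)\big)&\text{for a trainable embedding,}\end{cases}
$$
and $\varepsilon=(V+N\log(mN)+\log(1/\delta))/m$. With probability at least $1-\delta$, every single-layer ECCT $f$ satisfies both
$$
\mathcal R(f)-\hat{\mathcal R}(f)\le C\sqrt{\frac{V+\log(1/\delta)}{m}}+\frac{CN\log N}{m} \tag{3}
$$
and
$$
\mathcal R(f)-\hat{\mathcal R}(f)\le C\sqrt{\hat{\mathcal R}(f)\,\varepsilon}+C\varepsilon . \tag{4}
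$$

The decoder in Theorem 2 receives the exact, unbounded channel output. Rounding occurs only in the proof.

*Proof-Sketch of Theorem 2.* As one magnitude varies, a decision changes at no more than $2^{9P}ud$ points, whatever the weights. Rounding therefore rarely changes the decisions of a fixed decoder. A trained decoder might still concentrate these changes on its training set. To rule this out, we use a sequence of grids in which each mesh is the square of the previous one. Consecutive grids give different decisions on $O(N)$ training frames, uniformly over the weights. After $O(\log N)$ steps, the crude count of Lemma 2(b) suffices to pass to the exact input. Appendix B gives the full proof.

### C. Generalization Bound for Multi-Layer ECCT

We now return to the assumptions of [1]: a Lipschitz activation, bounded inputs, bounded weights, and $T$ stacked attention layers. The embedding is frozen. The weights $\theta$ other than $\mathbf W_{o2}$ have $p=(2u+2)d^2T+d$ entries, and their admissible set is the unit ball of a norm.

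Let $\Lambda$ be a Lipschitz constant of $\theta\mapsto\hat{\mathbf z}[j]$ for this norm, valid for all admissible inputs and weights. It is finite because the network is locally Lipschitz and these sets are bounded. Let $\hat{\mathcal R}_\gamma(f)$ be the fraction of training bits with $\mathbf z[j]\hat{\mathbf z}[j]\le\gamma$. By Proposition 1, we cannot replace $\hat{\mathcal R}_\gamma$ by $\hat{\mathcal R}$ in the next theorem.

**Theorem 3 (Multi-Layer ECCT).** For every distribution and every fixed $\gamma>0$, with probability at least $1-\delta$, every admissible $f$ satisfies
$$
\mathcal R(f)\le\hat{\mathcal R}_\gamma(f)+C\sqrt{\frac Lm}+\sqrt{\frac{p\log(1+4\Lambda/\gamma)+\log(1/\delta)}{2m}} .
$$

*Proof.* The unit ball has a $\gamma/(2\Lambda)$-net with at most $(1+4\Lambda/\gamma)^p$ points. If $\theta'$ is a net point nearest to $\theta$, then
$$
\mathbb I(\mathbf z[j]\hat{\mathbf z}_\theta[j]\le0)\le\mathbb I(\mathbf z[j]\hat{\mathbf z}_{\theta'}[j]\le\gamma/2)\le\mathbb I(\mathbf z[j]\hat{\mathbf z}_\theta[j]\le\gamma).
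$$
For fixed $\theta'$ and varying $\mathbf W_{o2}$, the middle events are halfspaces in $L$ fixed features. Apply the proof of Lemma 3 to them with $V=L+1$, and take a union bound over the net. ∎

### D. Lower Bounds

**Theorem 4.** Suppose $\mathbf H$ has no zero column. Put $K=\lceil(n-r)/2\rceil$ and assume $5\le d\le K/3$. Consider single-layer ReLU decoders with unrestricted weights, either unmasked or with the parity-check mask. There is a frozen embedding with $O(\log n)$ bits for which the following hold.

(a) For some distribution under which $\mathbf X$ has $O(\log N)$ bits,
$$
\mathbb E\operatorname{Gap}_m\ge c\min\left\{1,\sqrt{\frac{K+ud^2\log(K/d)}{m}}\right\}.
$$

(b) On the AWGN channel with variance $\rho^2$, put $\kappa=1-2Q(1/\rho)$, where $Q$ is the Gaussian tail function. Then
$$
\mathbb E\operatorname{Gap}_m\ge c\,\kappa^{3/2}\min\left\{1,\sqrt{\frac{K+ud^2}{m}}\right\}-\frac1{\sqrt m}.
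$$

For a trainable embedding, (b) holds with $Kd+ud^2$ in place of $K+ud^2$.

*Proof-Sketch of Theorem 4.* Three embedding coordinates let attention isolate $K$ disjoint pairs of bits. The remaining weights realize sums of piecewise linear functions of these pairs. Part (a) follows by shattering, and part (b) from a lower bound on the Rademacher complexity of halfspaces. Appendix C gives the full proof.

### E. Asymptotic Scaling and Insights

Assume here that $\mathbf H$ has no zero column, $r\le0.9n$, $5\le d\le n^{0.9}$, $u\le n$, and $n$ is large. The noise level is fixed.

**Code parameters:** For inputs with $b=\lceil C\log N\rceil$ bits, Theorems 1 and 4(a) show that the worst-case expected gap is
$$
\Theta\left(\min\left\{1,\sqrt{\frac{L+ud^2\log L}{m}}\right\}\right).
$$
Of the logarithmic terms in (1), only $ud^2\log L$ is necessary. On the AWGN channel, suppose that $P$ and $\log m$ are $O(\log L)$, that $L\ge ud^2\log L$, and that $m\ge L\log^2L$. Then Theorems 2 and 4(b) give the exact order $\sqrt{L/m}$ for the embedding of Theorem 4.

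**Trainable embedding:** For bounded $P$, the AWGN gap has order $\min\{1,\sqrt{(Ld+ud^2)/m}\}$ up to logarithms. Training the embedding thus multiplies the blocklength term by $d$.

**Low error rates:** Suppose the training BER is at most $\eta$. A bound of the form (1) needs on the order of $N/\eta^2$ frames to certify a true BER of $2\eta$. For bounded $P$ and $b=O(\log N)$, inequality (4) needs $N/\eta$ frames, up to logarithms.

**Sparse (masked) attention:** For the quantized inputs above, the mask does not affect the worst-case order. For continuous inputs it limits the precision that a decoder can exploit, and reduces a term $d^2L$ in Theorem 2 to $d^2P$. A $(3,6)$-regular LDPC code has $P\le19$ at every length. Without a mask, the frozen value of $V$ is still linear in $L$. It can then exceed the numerator of (1) when $d$ is large, and we do not know whether the term $d^2L$ is necessary.

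## IV. Conclusion

The hard decisions of a single-layer ReLU ECCT generalize without any restriction on the weights. We determined the worst-case gap up to a constant for quantized inputs, and the AWGN gap up to logarithms for sparse masks. Like [1], we used one attention head and omitted residual connections and normalization, and we did not optimize the constants. The dependence on $P$ and a nearly linear norm-free bound for several layers remain open.

## Appendix A: Proof of Theorem 1

Bounds with separate degrees for separate blocks of variables are known [18]. We derive the form we need from Lemma 2(a).

**Lemma 4.** Consider $M$ polynomials on $\mathbb R^{p_1}\times\mathbb R^{p_2}$ of degree at most $D_1\ge1$ in the first block and at most $D_2\ge1$ in the second. With $p=p_1+p_2$, they have at most
$$
2\big(8e(M+p)/p\big)^pD_1^{p_1}D_2^{p_2}
$$
sign patterns.

*Proof.* Choose one witness point for each pattern. Adding a small positive constant to the polynomials preserves these patterns and makes all values at the witnesses nonzero. Rescale the variables so that the witnesses lie in $(-1,1)^p$.

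Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$. Every point of $(-1,1)$ has $D$ preimages under $\mathsf T_D$, lying in distinct components of $\{\mathsf T_D'\ne0\}$. Substitute $\mathsf T_{D_2}(\omega_i)$ for each variable of the first block and $\mathsf T_{D_1}(\omega_i)$ for each variable of the second. Append the $p$ derivatives of these substitutions to the list.

We now have $M+p$ polynomials of degree at most $2D_1D_2$. Each witness has $D_2^{p_1}D_1^{p_2}$ preimages. All preimages of all witnesses lie in distinct components of the set where no polynomial vanishes. Divide the bound of Lemma 2(a) by $D_2^{p_1}D_1^{p_2}$. ∎

**Lemma 5.** Let $M\ge N$, $\Delta>0$, and let $G\ge1$ be an integer. For ReLU, the growth function of $\mathcal G$ satisfies the following bounds.

(a) For a frozen embedding and inputs with all entries of $\mathbf X$ in $\Delta\{-G,\dots,G\}$,
$$
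\log\Pi(M)\le C\big(N\log(eM/N)+ud^2\log N+d^2\log G\big).
$$

(b) For a trainable embedding and inputs with all entries of $\tilde{\mathbf y}$ in $\Delta\{0,\dots,G\}$,
$$
\log\Pi(M)\le C(N\log M+LP\log G).
$$

(c) For either kind of embedding and arbitrary inputs, $\log\Pi(M)\le C(N\log M+N^8)$.

*Proof.* We count in two stages, as is usual for piecewise polynomial networks [19]. Fix $M$ inputs. The first stage records the signs of the $MLud$ quantities $\mathbf U[:,i]^\top\boldsymbol\nu_l$. Given these signs, ReLU acts at each input and position as a fixed diagonal $0/1$ matrix $\mathbf D_l$. The second stage records the signs of the $M$ quantities
$$
\sum_l w_l\,\mathbf a^\top\mathbf D_l\mathbf U^\top\boldsymbol\nu_l\prod_{l'\ne l}Z_{l'} .
$$
These signs are the decisions, because every $Z_l$ is positive. Hence $\Pi(M)$ is at most the number of first-stage patterns times the largest number of second-stage patterns.

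(a) Put $q_{ii'}=\exp(\Delta^2\mathbf W_{QK}[i,i'])$. Each attention exponential is a product of integer powers of these $d^2$ variables, with exponents in $[-G^2,G^2]$. Multiply $\boldsymbol\nu_l$ and $Z_l$ by $\prod q_{ii'}^{G^2}>0$. They become polynomials in $q$ of degree at most $D=2d^2G^2$.

The first stage has $(u+1)d^2$ variables and is linear in $\mathbf U$. By Lemma 4 it has at most $2(16eML)^{(u+1)d^2}D^{d^2}$ patterns. The second stage has between $N$ and $3N$ variables. Its degree is at most $3$ in $(\mathbf w,\mathbf a,\mathbf U)$ and at most $LD$ in $q$, so it has at most $2(48eM/N)^{3N}(LD)^{d^2}$ patterns. Take logarithms and use $ML\le(M/N)N^2$.

(b) Put $s_{lk}=\mathbf e_l^\top\mathbf W_{QK}\mathbf e_k$ and $q_{lk}=\exp(\Delta^2s_{lk})$ for $k\in\Omega_l$. Treating these at most $LP$ numbers $q_{lk}$ as free variables can only increase the count. Each stage then has at most $MN^2$ polynomials in at most $3N$ variables. Their degree is at most $4$ in $(\mathbf w,\mathbf a,\mathbf U,\mathbf W_{emb})$ and at most $LG^2$ in $q$. Apply Lemma 4.

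(c) The attention logits are linear in $\mathbf W_{QK}$ in the frozen case. In the trainable case they are linear in the $s_{lk}$, which we treat as free variables. Each quantity in either stage is thus a polynomial of degree at most $L+4$ in at most $3N$ variables and at most $L^2$ exponentials of linear forms. Apply Lemma 2(b) and use $L\le N$. ∎

*Proof of Theorem 1.* Put $V=L+ud^2\log N+d^2b$, so that $V\ge N$. If $M\ge N$ inputs are shattered, Lemma 5(a) gives
$$
M\log2\le C\big(N\log(eM/N)+V\big).
$$
This forces $M\le CV$. Lemma 3 completes the proof. ∎

## Appendix B: Proof of Theorem 2

We use a classical consequence of Rolle's theorem [20]. A nonzero sum $\sum_ip_i(t)e^{\lambda_it}$, with real polynomials $p_i$ and distinct real *frequencies* $\lambda_i$, has fewer than $\sum_i(1+\deg p_i)$ real zeros.

**Lemma 6.** Fix $g\in\mathcal G$, $k\in[n]$, and all entries of $\tilde{\mathbf y}$ other than $t=\tilde{\mathbf y}[k]$. There is a set of at most $\Gamma=2^{9P}ud$ points such that $g$ is constant in $t$ on each interval of its complement.

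*Proof.* By symmetry of the mask, $\mathbf h_l$ depends on $t$ only if $l\in\Omega_k$. For $l\in\Omega_k\setminus\{k\}$,
$$
Z_l=\text{const}+e^{\lambda_lt},\qquad\boldsymbol\nu_l=\text{const}+te^{\lambda_lt}\mathbf e_k,
$$
while
$$
Z_k=\sum_{l\in\Omega_k\setminus\{k\}}e^{\mu_lt}+e^{st^2},\qquad
\boldsymbol\nu_k=\sum_{l\in\Omega_k\setminus\{k\}}e^{\mu_lt}\mathbf X_l+te^{st^2}\mathbf e_k ,
$$
for suitable real numbers $\lambda_l$, $\mu_l$ and $s$.

Take any real affine function of $(\mathbf h_l)_{l\in\Omega_k}$ and multiply it by $\prod_{l\in\Omega_k}Z_l>0$. The result has the form
$$
F(t)=A_0(t)+A_1(t)e^{st^2}.
$$
Here $A_0$ and $A_1$ are exponential sums whose coefficients have degree at most one. Each has at most $P2^{P-1}\le J:=4^{P-1}$ frequencies.

We claim that $F$ either vanishes identically or has at most $8J^2$ zeros. This is clear if $A_1\equiv0$. Otherwise $A_1$ has fewer than $2J$ zeros, which leave at most $2J$ open intervals. On each interval,
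$$
\left(\frac{F}{A_1e^{st^2}}\right)'=\frac{E}{A_1^2e^{st^2}},\qquad E=A_0'A_1-A_0A_1'-2stA_0A_1 .
$$
If $E\equiv0$, the quotient is constant on each interval. By analyticity, $F$ then vanishes identically or has no zeros in these intervals. If $E\not\equiv0$, it has at most $J^2$ frequencies with coefficients of degree at most three, and hence fewer than $4J^2$ zeros. Rolle's theorem bounds the number of zeros of $F$ by $4J^2+2J+2J\le8J^2$. This proves the claim.

At most $Pud$ ReLU inputs depend on $t$, and the claim applies to each. Those that do not vanish identically have at most $8PudJ^2$ zeros in total. On each remaining interval, $\hat{\mathbf z}[j]$ is an affine function of $(\mathbf h_l)_{l\in\Omega_k}$, so the claim applies again. The total number of exceptional points is at most
$$
8PudJ^2+(8PudJ^2+1)\,8J^2\le80PudJ^4\le\Gamma .\qquad∎
$$

Suppose $1/\Delta$ is a positive integer. Let $[\tilde{\mathbf y}]_\Delta$ be obtained by replacing each magnitude $t$ with $\min\{\Delta\lfloor t/\Delta\rfloor,1/\Delta\}$ and keeping the syndrome. Its entries lie in $\Delta\{0,\dots,\Delta^{-2}\}$. Thus Lemma 5(a) or (b) applies to rounded inputs with
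$$
G=2^b\Delta^{-2},
$$
where we set $b=0$ in the trainable case.

**Lemma 7.** Under Assumption 1, every $g\in\mathcal G$ satisfies $\Pr\big(g(\tilde{\mathbf y})\ne g([\tilde{\mathbf y}]_\Delta)\big)\le3n\Gamma\beta\Delta$.

*Proof.* Round the magnitudes one at a time. At step $k$, condition on the entries of $\mathbf y$ other than $\mathbf y[k]$. For each of the two signs of $\mathbf y[k]$, all other entries of the partially rounded vector are then fixed, including the syndrome.

By Lemma 6, this step changes the decision only if $|\mathbf y[k]|>1/\Delta$ or $\mathbf y[k]$ lies in one of $2\Gamma$ intervals of length $\Delta$. The first event has unconditional probability at most $\beta\Delta$, by Markov's inequality. The second has conditional probability at most $2\Gamma\beta\Delta$. Sum over $k$. ∎

The next lemma uses the unbalanced double sampling familiar from the theory of $\epsilon$-nets [21].

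**Lemma 8.** Let $M\ge m$, and consider a class of events each of probability at most $1/(2M)$. For every integer $k\ge1$, the probability that some event contains at least $k$ of the $m$ training points is at most $2\Pi(M)(m/M)^k$.

*Proof.* Draw $M-m$ further points. If such an event exists, it contains none of the new points with conditional probability at least $1/2$. In that case the class cuts out an index set of size at least $k$ that lies within $[m]$.

Now condition on the $M$ points and put them in random order. The class cuts out at most $\Pi(M)$ sets. A fixed set of size at least $k$ lands within $[m]$ with probability at most $(m/M)^k$. A union bound finishes the proof. ∎

*Proof of Theorem 2.*

**Step 1: Choosing the grids.** Put
$$
M_0=\big\lceil\max\{m^2,N,2^b,12n\Gamma\beta\}\big\rceil,\qquad M_{t+1}=M_t^2,\qquad\Delta_t=M_t^{-2},\qquad\tau=\lceil8\log_2N\rceil .
$$
For $g\in\mathcal G$, let $g_t(\tilde{\mathbf y})=g([\tilde{\mathbf y}]_{\Delta_t})$ for $0\le t\le\tau$, and let $g_{\tau+1}=g$. Lemma 7 gives $\Pr(g_t\ne g)\le1/(4M_t)$. Hence every event in the class
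$$
\mathcal A_t=\big\{\{g_t\ne g_{t+1}\}:g\in\mathcal G\big\},\qquad0\le t\le\tau,
$$
has probability at most $1/(2M_t)$.

The growth function of $\mathcal A_t$ is at most the product of those of the classes $\{g_t\}$ and $\{g_{t+1}\}$. For the rounded classes, apply Lemma 5(a) or (b), noting that $G\le2^bM_t^8\le M_t^9$ and $N\le M_t$. The unrounded class occurs only when $t=\tau$. For it, apply Lemma 5(c), noting that $N^8\le2^\tau\le\log M_\tau$. In all cases,
$$
\Pi_{\mathcal A_t}(M_t)\le M_t^{C_1N}
$$
for an absolute constant $C_1$.

**Step 2: Counting changed decisions.** Apply Lemma 8 to $\mathcal A_t$ with $M=M_t$ and
$$
k_t=\left\lceil2C_1N+2+\frac{2\log(1/\delta)}{\log M_t}\right\rceil .
$$
Since $m/M_t\le M_t^{-1/2}$, the failure probability is at most $2M_t^{C_1N-k_t/2}\le2\delta/M_t$. These probabilities sum to at most $4\delta/M_0\le\delta/3$.

Outside the failure events, every $g\in\mathcal G$ differs from $g_0$ on at most
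$$
\sum_{t=0}^\tau k_t\le C\big(N\log N+\log(1/\delta)\big)
$$
training frames. Here we used $\sum_t1/\log M_t\le2/\log M_0$. Also $\Pr(g\ne g_0)\le1/m$.

Let $f_0$ be the decoder $f$ applied to $[\tilde{\mathbf y}]_{\Delta_0}$. Averaging over the output bits gives, for every $f$,
$$
|\mathcal R(f)-\mathcal R(f_0)|+|\hat{\mathcal R}(f)-\hat{\mathcal R}(f_0)|\le\frac{C\big(N\log N+\log(1/\delta)\big)}{m}. \tag{5}
$$

**Step 3: Bounding the gap on the coarsest grid.** On this grid, $\log G\le C(b+P+\log(\beta mN))$. By Lemma 5, the growth function $\Pi_0$ of $\{g_0\}$ satisfies
$$
\log\Pi_0(M)\le C\big(N\log(eM/N)+V\big),\qquad M\ge N .
$$
As in the proof of Theorem 1, the VC dimension is at most $CV$. Apply Lemma 3 with $\delta/3$ and add (5) to obtain (3). The term $\log(1/\delta)/m$ is absorbed by its square root if it is at most one, and (3) is trivial otherwise.

For (4), apply Lemma 1(b) to each output bit with $\delta/(3n)$. Since $\Pi_0(2m)\le\Pi_0(2mN)$, we have
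$$
\varepsilon_0:=\frac{4\log(12n\Pi_0(2m)/\delta)}{m}\le C\varepsilon .
$$
Averaging over the bits and using Jensen's inequality gives $\mathcal R(f_0)-\hat{\mathcal R}(f_0)\le\sqrt{\mathcal R(f_0)\varepsilon_0}$. Solving this quadratic inequality yields
$$
\mathcal R(f_0)-\hat{\mathcal R}(f_0)\le\sqrt{\hat{\mathcal R}(f_0)\varepsilon_0}+\varepsilon_0 .
$$
The right side of (5) is at most $C\varepsilon$, so (4) follows. The three failure probabilities sum to at most $\delta$. ∎

## Appendix C: Proof of Theorem 4

Throughout this appendix, all columns of $\mathbf W_{o2}$ are equal, so the decoder has a single output function.

### 1) Isolating pairs of bits

Choose a maximal family of disjoint pairs of bits in which the two bits of each pair share a check. Every unpaired bit lies in a check, and no check contains two unpaired bits. So at most $r$ bits are unpaired, and there are at least $K$ pairs. Keep $K$ of them, and let $Y_k,Y_k'$ be the magnitudes in pair $k$.

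Give the bits of pair $k$ the embeddings $(1,k,k^2,\mathbf v_k)$ and $(1,k,k^2,\mathbf v_k')$, where $\mathbf v_k,\mathbf v_k'\in\mathbb R^{d-3}$. Give all other positions the zero embedding. Using the first three coordinates, choose $\mathbf W_{QK}$ so that its bilinear form equals $-\lambda(k-k')^2$ between pairs $k$ and $k'$. Such quadratic scores are a standard retrieval device; see, for example, [9].

Suppose all magnitudes are positive, and let $\lambda\to\infty$. The first bit of pair $k$ then attends uniformly to its own pair and to the zero-embedded positions that its mask allows. The number of these positions does not depend on the input, so the normalization can be absorbed in the readout weight. Let $\mathbf U$ ignore the first three coordinates. It follows that every function
$$
F=\sum_{k=1}^Kw_k\,\phi(Y_k\mathbf v_k+Y_k'\mathbf v_k') \tag{6}
$$
is a pointwise limit of outputs (2), where $\phi$ is any bias-free ReLU network with one hidden layer of $ud$ units.

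Put $d_0=\lfloor(d-3)/2\rfloor$ and $J=\lfloor ud/2\rfloor$. Let $\Phi_i$ be the class of functions on $\mathbb R^2$ that are a sum of $i$ ReLUs of linear forms minus another such sum.

For the frozen embedding, choose $d_0$ disjoint coordinate planes in $\mathbb R^{d-3}$. Distribute the pairs as evenly as possible among them, with pair $k$ in plane $\alpha(k)$. Let $\mathbf v_k,\mathbf v_k'$ be the two coordinate vectors of that plane. All embedding entries are integers in $[0,n^2]$. Give $J$ hidden units the output weight $1$ and $J$ others the weight $-1$. The input weights on different planes can be chosen separately, so (6) includes every function
$$
F=\sum_kw_k\,\phi_{\alpha(k)}(Y_k,Y_k'),\qquad\phi_1,\dots,\phi_{d_0}\in\Phi_J . \tag{7}
$$

For a trainable embedding, let $2d_0$ hidden units each read a different coordinate. Give half of them output weight $1$ and half $-1$. Varying $\mathbf v_k,\mathbf v_k'$ then gives every function
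$$
F=\sum_k\phi_k(Y_k,Y_k'),\qquad\phi_1,\dots,\phi_K\in\Phi_{d_0}. \tag{8}
$$

### 2) Proof of part (a)

First take every $\phi_\alpha(s,s')=\sigma(s)-\sigma(s')$. On the input with $Y_k=2$ and all other magnitudes $1$, we have $F=w_k$. So $K$ inputs are shattered.

Next let $\ell$ be the largest integer with $3\cdot2^\ell\le\lfloor K/d_0\rfloor$. Since $d\le K/3$, we have $\ell\ge\max\{1,c\log(K/d)\}$. In each plane choose $2^\ell$ disjoint triples of pairs. Give half of the triples the readout weights $(1,-2,1)$ and call them positive. Give the other half $(-1,2,-1)$, and give the remaining pairs weight zero. Let
$$
\phi_\alpha(s,s')=\sum_{i=1}^J\sigma(s-\theta_{\alpha i}s'),\qquad\theta_{\alpha i}\in I_i:=\{i2^\ell,\dots,(i+1)2^\ell-1\}.
$$
Then $\phi_\alpha(1,1)=0$, and for $t\in I_i$,
$$
\phi_\alpha(t+1,1)-2\phi_\alpha(t,1)+\phi_\alpha(t-1,1)=\mathbb I(t=\theta_{\alpha i}).
$$

Define one input for each $(\alpha,i,\nu)\in[d_0]\times[J]\times[\ell]$, as follows. Assign the integers $t\in I_i$ bijectively to the triples of plane $\alpha$, so that those whose $\nu$-th lowest binary digit is $1$ go to positive triples. Set the three first magnitudes in the triple of $t$ to $(t+1,t,t-1)$. Set all other magnitudes to $1$.

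On this input, $F=1$ if the $\nu$-th lowest digit of $\theta_{\alpha i}$ is $1$, and $F=-1$ otherwise. So $d_0J\ell$ inputs are shattered.

In both constructions the limiting outputs are nonzero, so a finite $\lambda$ suffices. The entries of $\mathbf X$ are integers of size at most $N^C$. Send the all-zero codeword, and let $\mathbf y$ be uniform on the larger of the two sets of positive vectors. This set has size
$$
D=\max\{K,d_0J\ell\}\ge c\big(K+ud^2\log(K/d)\big).
$$
All labels are $1$, so the BER loss can be the indicator of any subset. Hence $\operatorname{Gap}_m$ is at least the total variation distance between the empirical and uniform laws.

A centered $\mathrm{Bin}(m,1/D)$ variable has variance $v\ge m/(2D)$ and fourth moment at most $3v^2+v$. By Hölder's inequality, its mean absolute value is at least $v/\sqrt{3v+1}$. Therefore
$$
\mathbb E\operatorname{Gap}_m\ge\frac D{2m}\cdot\frac{v}{\sqrt{3v+1}}\ge\frac18\min\{1,\sqrt{D/m}\}.\qquad∎
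$$

### 3) A lower bound for halfspaces

The rescaling in the next proof is that of Barthe [22] and Forster [23].

**Lemma 9.** Let $\psi_1,\dots,\psi_m$ be nonzero vectors. Let $I\subseteq[m]$ be a union of $S$ sets, each indexing linearly independent vectors. For $a_i\ge0$ and independent Rademacher signs $\xi_i$,
$$
\mathbb E\sup_{\mathbf v}\sum_{i=1}^ma_i\xi_i\operatorname{sgn}\langle\mathbf v,\psi_i\rangle\ge\frac{2}{\pi\sqrt S}\sum_{i\in I}a_i ,
$$
where $\mathbf v$ ranges over the vectors for which all the inner products are nonzero.

*Proof.* Work in the span of the $\psi_i$, and extend each of the $S$ sets to a basis chosen from these vectors. Let $p_i$ be the fraction of these bases that contain $i$, so that $p_i\ge1/S$ for $i\in I$. Define
$$
\Psi(\mathbf t)=\log\det\Big(\sum_ie^{t_i}\psi_i\psi_i^\top\Big)-\sum_ip_it_i .
$$
By the Cauchy–Binet formula, the log-determinant is at least a constant plus the sum of the $t_i$ over any one basis. Averaging over the bases shows that $\Psi$ is bounded below. Minimizing $\Psi+\epsilon\sqrt{1+\|\mathbf t\|^2}$ therefore gives a point with $\|\nabla\Psi\|\le\epsilon$.

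At this point, let $\Xi$ be the orthogonal projection of $\mathbb R^m$ onto the space of vectors $(e^{t_i/2}\langle\mathbf v,\psi_i\rangle)_i$. Then $\Xi_{ii}>0$ and $\partial_i\Psi=\Xi_{ii}-p_i$.

Let $\zeta$ be a standard Gaussian vector, and realize $\xi_i$ as $\operatorname{sgn}\zeta_i$. Almost surely, the signs of $\Xi\zeta$ are attained by an admissible $\mathbf v$. The variables $\zeta_i$ and $(\Xi\zeta)_i$ have correlation $\sqrt{\Xi_{ii}}$, so Sheppard's formula gives
$$
\mathbb E\big[\xi_i\operatorname{sgn}(\Xi\zeta)_i\big]=\frac2\pi\arcsin\sqrt{\Xi_{ii}}\ge\frac2\pi\sqrt{\Xi_{ii}} .
$$
Sum with weights $a_i$ and let $\epsilon\to0$. ∎

### 4) Proof of part (b)

On the AWGN channel the magnitudes are i.i.d. with a density, whatever the codeword. Choose $K_1$ of the pairs. Let $0=\tau_1<\dots<\tau_{J_1+1}=\infty$ divide the law of $Y_k/Y_k'$ into $J_1$ intervals of equal probability. Define $\psi\in\mathbb R^D$, where $D=K_1J_1$, by
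$$
\psi[k,i]=Y_k'\,\mathbb I(\tau_i<Y_k/Y_k'<\tau_{i+1}).
$$
We discard the null set on which a magnitude is zero or a ratio equals some $\tau_i$.

**Realizing linear functions of $\psi$.** If $s\ne\tau_is'$, then as $\lambda\to\infty$,
$$
\sigma\big(\lambda(s-\tau_is')+vs'\big)-\sigma\big(\lambda(s-\tau_is')\big)\longrightarrow vs'\,\mathbb I(s>\tau_is').
$$
So every linear combination of the features of one pair is a pointwise limit from $\Phi_{J_1}$. Consequently, every $\langle\mathbf v,\psi\rangle$ is an iterated pointwise limit of ECCT outputs in each of these cases:

- $(K_1,J_1)=(K,1)$, by (7) with $\phi_\alpha(s,s')=\sigma(s')$;
- $(K_1,J_1)=(d_0,J)$, by (7) with one pair from each plane;
- $(K_1,J_1)=(K,d_0)$ for a trainable embedding, by (8).

It suffices to prove the bound with $D$ in the numerator in each case, and then take the largest available $D$.

By Fubini's theorem, almost every $\mathbf v$ has $\langle\mathbf v,\psi\rangle\ne0$ almost surely. Fix a countable, dense, symmetric set $\mathcal V$ of such vectors. For almost every sample and every $\mathbf v\in\mathcal V$, the function $\langle\mathbf v,\psi\rangle$ is nonzero almost everywhere under the average of the true and empirical laws. Under that average it is also a limit in probability of ECCT outputs, so both risks converge along such a sequence.

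Put $\bar z=\frac1n\sum_j\mathbf z[j]$ and $F_{\mathbf v}=\bar z\operatorname{sgn}\langle\mathbf v,\psi\rangle$. The limiting BER loss is $(1-F_{\mathbf v})/2$. Writing $\hat{\mathbb E}$ for the sample mean and using the symmetry of $\mathcal V$, we get
$$
\operatorname{Gap}_m\ge\frac12\sup_{\mathbf v\in\mathcal V}\big|\hat{\mathbb E}F_{\mathbf v}-\mathbb EF_{\mathbf v}\big| .
$$
For functions bounded by one, the desymmetrization inequality [24, Ch. 4] says that this supremum has expectation at least $(R_m-m^{-1/2})/2$, where
$$
R_m=\mathbb E\sup_{\mathbf v\in\mathcal V}\frac1m\sum_{i=1}^m\xi_i\,\bar z_i\operatorname{sgn}\langle\mathbf v,\psi_i\rangle
$$
and the subscript $i$ refers to training frame $i$. Thus
$$
\mathbb E\operatorname{Gap}_m\ge\tfrac14\big(R_m-m^{-1/2}\big). \tag{9}
$$

**Bounding $R_m$.** Every linear subspace $E\subseteq\mathbb R^D$ satisfies
$$
\Pr(\psi\in E)\le\dim(E)/D . \tag{10}
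$$
To see this, condition on the interval index $i_k$ of each ratio. Then $\psi$ has a density on the span of the coordinate vectors indexed by $(k,i_k)$. It lies in $E$ with probability zero unless $E$ contains all these vectors. The probability that $E$ contains them all is at most the average, over $k$, of the probability that it contains the $k$-th one. This average is the fraction of all $D$ coordinate vectors that lie in $E$, which proves (10).

Split the sample into $S=\lceil m/s\rceil$ blocks of size at most $s=\lceil\kappa D/2\rceil$. Let $I$ consist of the indices $i$ for which $\psi_i$ is outside the span of its predecessors in its block. By (10), $\Pr(i\notin I)\le(s-1)/D\le\kappa/2$. Since $|\bar z|\le1$ and $\mathbb E\bar z=\kappa$, it follows that
$$
\mathbb E\sum_{i\in I}|\bar z_i|\ge m\kappa/2 .
$$
Condition on the sample, absorb the sign of $\bar z_i$ into $\xi_i$, and apply Lemma 9 with $a_i=|\bar z_i|$. Since $\mathcal V$ is dense, it attains every sign pattern used in that lemma. We obtain
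$$
R_m\ge\frac{\kappa}{\pi\sqrt S}\ge c\,\kappa^{3/2}\min\{1,\sqrt{D/m}\}.
$$
Substituting this in (9) completes the proof. ∎

## References

[1] Q. Zhang, B. Chen, Y. Jiang, and S.-T. Xia, "Generalization bounds for Transformer channel decoders," arXiv:2601.06969, 2026.

[2] E. Nachmani et al., "Deep learning methods for improved decoding of linear codes," *IEEE J. Sel. Topics Signal Process.*, 2018.

[3] S. Adiga, X. Xiao, R. Tandon, B. Vasić, and T. Bose, "Generalization bounds for neural belief propagation decoders," arXiv:2305.10540.

[4] A. Bennatan, Y. Choukroun, and P. Kisilev, "Deep learning for decoding of linear codes: A syndrome-based approach," *ISIT*, 2018.

[5] Y. Choukroun and L. Wolf, "Error correction code Transformer," *NeurIPS*, 2022.

[6] B. L. Edelman, S. Goel, S. Kakade, and C. Zhang, "Inductive biases and variable creation in self-attention mechanisms," *ICML*, 2022.

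[7] J. Trauger and A. Tewari, "Sequence length independent norm-based generalization bounds for Transformers," *AISTATS*, 2024.

[8] Y. Li et al., "Sharper generalization bounds for Transformer," arXiv:2603.21541, 2026.

[9] C. Yang, N. Srebro, and Z. Li, "Tight sample complexity of Transformers," arXiv:2606.09731, 2026.

[10] G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay, "VC dimension and expressivity of real-valued Transformers," arXiv:2609.31999, 2026.

[11] M. Karpinski and A. Macintyre, "Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks," *J. Comput. Syst. Sci.*, 1997.

[12] J. Cao, X.-S. Gao, and P. Yin, "Two-sided excess-risk bounds and scaling properties for causal Transformer pretraining," arXiv:2612.25899, 2026.

[13] P. L. Bartlett and R. C. Williamson, "The VC dimension and pseudodimension of two-layer neural networks with discrete inputs," *Neural Comput.*, 1996.

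[14] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, 2005.

[15] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

[16] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge Univ. Press, 1999, Chs. 7–8.

[17] E. D. Sontag, "Feedforward nets for interpolation and classification," *J. Comput. Syst. Sci.*, 1992.

[18] S. Basu and A. Rizzie, "Multi-degree bounds on the Betti numbers of real varieties and semi-algebraic sets and applications," arXiv:1507.03958.

[19] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC dimension bounds for piecewise polynomial networks," *NIPS*, 1998.

[20] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976, Part V.

[21] J. Komlós, J. Pach, and G. Woeginger, "Almost tight bounds for ε-nets," *Discrete Comput. Geom.*, 1992.

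[22] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, 1998.

[23] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, 2002.

[24] M. J. Wainwright, *High-Dimensional Statistics*, Cambridge Univ. Press, 2019.
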